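# Optimally Competitive Posting and Pricing for Layer 2 Blockchains with Unknown Demand and a Known Gas Price Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Layer 2 (L2) sequencer decides when to post transactions to Layer 1 (L1) and what to charge for them. We show that both decisions can be made, within a constant factor of the optimum, with no model of demand. We use the cost model of Wang, Crapis and Moallemi and let the gas price be any positive exogenous process whose law is known. The benchmark is the least expected cost of an operator who also knows the demand process. We give a deterministic mechanism whose upfront fees cover its expected cost and total at most $4$ times the benchmark in expectation. A randomized mechanism lowers the factor to $e$, provided demand does not react to its random seed. Both constants are best possible in the worst case over price laws, even for posting alone. We extend the guarantees to several other cost structures, and prove that no constant is possible when gas and data have two unrestricted prices.

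## 1 Introduction

Rollups execute transactions away from Ethereum and publish them there in batches. Each batch has a fixed cost and a cost per transaction, both paid at a volatile price, and each unpublished transaction suffers delay. Wang, Crapis and Moallemi [20] argued that the posting and pricing decisions should be studied together. They analyze a threshold posting policy for i.i.d. arrivals. They also prove convergence of a fee mechanism for Poisson arrivals, linear demand and i.i.d. gas prices.

They point out that deployed systems are not stationary. Two obstacles stand in the way of a theory for such systems:

1. **Posting Depends on Demand:** The optimal threshold is computed from the arrival distribution. The operator does not know this distribution, and it shifts whenever the fee or the market does.

2. **Pricing Depends on Demand:** A fee is collected on arrival, before the size or price of the eventual batch is known. A fee that recovers costs under one traffic pattern loses money under another, and attackers can exploit such mismatches [6].

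We remove the demand model from both decisions and determine exactly what this costs in the worst case. We keep a model of the L1 gas price. It must be exogenous, but it may have any dependence, trend or spikes.

The paper makes three contributions.

1. **Optimal Competitive Posting:** In the cost model of [20], for every known price law, we give a deterministic strategy whose expected cost is at most $4$ times that of an operator who knows the demand process. A randomized strategy achieves $e$ against demand that is independent of its seed. Neither constant can be improved, even for a noiseless mean-reverting price (Theorems 1 and 2).

2. **Fees with the Optimal Markup:** We pair each strategy with explicit nonnegative fees, quoted on arrival. Under the same assumptions,
$$\text{expected cost}\ \le\ \text{expected revenue}\ \le\ c\cdot\text{informed optimum},$$
with $c=4$ and $c=e$ respectively (Theorem 3). Requiring budget balance for every demand process therefore leaves the optimal constants unchanged. We also give cost shares that limit cross-subsidies to a factor $e$ (Theorem 4).

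3. **The Role of a Second Price:** The constants survive arbitrary summable delay costs if posting has only a fixed cost. They at most double for transactions ordered by urgency, or for blobs priced in proportion to gas (Theorem 5). With unrestricted separate prices for gas and data, no constant is achievable (Theorem 6).

Section 2 sets up the model. Sections 3 and 4 treat posting and pricing, and Section 5 treats other cost structures. The proofs are collected in Appendix A.

### 1.1 Literature Review

Mamageishvili and Felten [15] introduced the rollup posting problem and studied it by Q-learning. Bar-On and Mansour [2] assume one arrival per step. They characterize the optimal policy when posting has no fixed cost. When it has only a fixed cost, they give an approximation whose factor depends on the growth of a common delay function. That approximation needs no price law but relies on the regular arrivals, whereas ours needs the price law and allows any arrivals. They leave open broader cost classes, including non-homogeneous posting costs and adversarial delay costs. Crapis, Felten and Mamageishvili [9] study the economics of blob posting and sharing. Pavloff and Oshitani [17] derive optimal fee controllers with the posting cadence and demand held fixed.

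With a constant price and no discounting, posting is the TCP acknowledgment problem. Its optimal ratios are $2$ [10] and, with randomization, $e/(e-1)$ [12, 19]. Recent extensions change the delay cost and keep the service cost constant in time [1, 3]. Varying prices have been studied for a single purchase. Examples are ski rental with fluctuating prices [4], with decreasing prices [7], and with supermartingale prices [14], the last being the closest to our setting. Cost-balancing policies give constant factors for stochastic lot sizing using the demand distribution [13]. We know of no earlier constant ratio for repeated batching with adversarial arrivals and a general stochastic price.

Several of our tools have precedents. The ratio $\rho_t$ below is the one-step factor in the multiplicative decomposition of a Snell envelope, as in Jamshidian [11]. Stopping at a rate inversely proportional to the price appears in Ma and Tzamos [14]. Rounding with one random offset is used for TCP acknowledgment by Buchbinder, Jain and Naor [5]. The constants $4$ and $e$ are those of online bidding [8], and our deterministic lower bound adapts the standard argument for that problem. Theorem 6 adapts Meyerson's random instance for parking permits [16].

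## 2 Model

We keep the costs of [20] and relax its assumptions on prices and arrivals.

**Queue Dynamics.** Time is indexed by L1 blocks $t=1,2,\dots$. In block $t$ the gas price is observed, a finite set $A_t$ of transactions arrives one by one, and the sequencer then posts any subset of its queue. Transactions come from a fixed countable set, and $r_j$ is the arrival block of $j$. The $\sigma$-field $\mathcal F_t$ contains everything that precedes the decision in block $t$. We write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$.

**L1 Gas Price Dynamics.** The price $P_t>0$ is adapted to a filtration $\mathcal P_t\subseteq\mathcal F_t$ of public market information. The sequencer observes this information and knows its law. Prices are *exogenous*: $\mathbb E_tX=\mathbb E[X\mid\mathcal P_t]$ for every integrable $\mathcal P_\infty$-measurable $X$. The AR(1) process of [20], floored at a positive value, is one example.

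Some forecast is necessary. If the price may next move permanently to either $\varepsilon P_t$ or $P_t/\varepsilon$, no decision about one patient transaction is good in both cases.

**Cost Structure.** Posting a nonempty set $S$ in block $t$ costs $K_t+|S|R_t$. Each transaction $j$ left in the queue costs $h_{j,t}$. All amounts are discounted to time zero:
$$K_t=\gamma^tb_0P_t,\qquad R_t=\gamma^tb_1P_t,\qquad h_{j,t}=\gamma^ta, \tag{1}$$
where $a,b_0>0$, $b_1\ge0$ and $0<\gamma<1$. We keep the index $j$ for use in Section 5, and set $K_\infty=R_\infty=0$.

**Demand.** A *demand process* is any adapted sequence $(A_t)$ for which never posting has finite expected cost:
$$\mathbb E\sum_j\sum_{t\ge r_j}h_{j,t}<\infty. \tag{2}$$
It may depend on past prices and on every action of a deterministic mechanism. A randomized mechanism draws a seed independent of $\mathcal F_\infty$. Our randomized fees do not depend on the seed, so users may react to them. Users may not react to the randomized posting times. This fits [20], where refunds make users indifferent to delay.

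**Objective Function.** A *strategy* sees the market information and past arrivals, and knows nothing else about demand. Its expected total cost is $J$. The benchmark $\mathrm{OPT}$ is the infimum of the expected cost over all $\mathcal F_t$-adapted policies, for the same arrival process. It knows the law of demand. If arrivals are independent of prices, $\mathcal F_1$ may even contain the whole arrival sequence. For i.i.d. arrivals, $\mathrm{OPT}$ is at most the value of the dynamic program of [20].

## 3 Posting Strategy

Both strategies are built from two optimal stopping problems in which no further transactions arrive. Stopping times take values in $\{t,t+1,\dots,\infty\}$.

**Removing the Variable Cost.** Without the fixed cost, the value of transaction $j$ in block $t$ would be
$$v_{j,t}=\operatorname*{ess\,inf}_{\tau\ge t}\ \mathbb E_t\Big[\sum_{t\le s<\tau}h_{j,s}+R_\tau\Big]=\min\{R_t,\ h_{j,t}+\mathbb E_tv_{j,t+1}\}.$$
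Its *reduced delay* is the loss from holding it for one block:
$$d_{j,t}=h_{j,t}+\mathbb E_tv_{j,t+1}-v_{j,t}\ \ge0.$$
Write $d_t(S)=\sum_{j\in S}d_{j,t}$. Under (1), $v_{j,t}=v_t$ does not depend on $j$. To *release* a batch in block $t$ is to commit to posting it in the first block $s\ge t$ with $v_s=R_s$.

**Property 1.** *Releasing $S$ in block $t$ has conditional expected cost at most $K_t+\sum_{j\in S}v_{j,t}$.*

In the *reduced problem*, a release costs $K_t$ whatever its size, and each unreleased transaction costs $d_{j,t}$ per block. Let $\mathrm{OPT}^\circ$ be its optimum, and let $U=\mathbb E\sum_jv_{j,r_j}$.

**Property 2.** *We have $\mathrm{OPT}\ge U+\mathrm{OPT}^\circ$. A release policy with expected reduced cost $J^\circ$ has true cost $J\le U+J^\circ$.*

**Stand-Alone Value.** For a finite set $S$, define
$$V_t(S)=\operatorname*{ess\,inf}_{\tau\ge t}\ \mathbb E_t\Big[\sum_{t\le s<\tau}d_s(S)+K_\tau\Big],\qquad C_t(S)=d_t(S)+\mathbb E_tV_{t+1}(S).$$
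Then $V_t(S)=\min\{K_t,C_t(S)\}$ and $V_t(\emptyset)=0$. Put $\rho_t(S)=\min\{1,K_t/C_t(S)\}\in(0,1]$, with $K_t/0=\infty$. Thus
$$V_t(S)=\rho_t(S)\,C_t(S). \tag{3}$$
Holding $S$ for one more block inflates its expected cost by the factor $1/\rho_t(S)$.

**Property 3.** *$V_t$ and $C_t$ are nondecreasing in $S$, and $\rho_t$ is nonincreasing. If $M\subseteq S$ and $j\notin S$, then*
$$V_t(S\cup\{j\})-V_t(S)\le V_t(M\cup\{j\})-V_t(M).$$

*Proof of Properties 1–3.* See Appendix A. ∎

**Deterministic Strategy.** Keep an open batch $O$ and a number $w\in[1,2]$, starting from $(\emptyset,2)$. In each block:

1. Add the arrivals to $O$.
2. If $w\rho_t(O)\ge1$, replace $w$ by $w\rho_t(O)$ and wait.
3. Otherwise release $O$ and reset to $(\emptyset,2)$.

A batch is released when further waiting would push its accumulated inflation above $2$.

**Shadow Queue.** The randomized strategy tracks a fictitious queue. This queue receives every arrival. When its content is $S$, it survives block $t$ with probability $\rho_t(S)$ and is otherwise emptied. We keep its distribution and never sample it.

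Its possible contents are nested, so the distribution is described by a set-valued step function on $[0,1)$ that decreases in $u$. Start from $L'_0\equiv\emptyset$, and define
$$L_t(u)=L'_{t-1}(u)\cup A_t,\qquad \Phi_t(u)=\int_0^u\rho_t(L_t(x))\,dx,$$
$$L'_t(\Phi_t(u))=L_t(u)\ \text{ for }0\le u<1,\qquad L'_t(y)=\emptyset\ \text{ for }\Phi_t(1)\le y<1.$$
So $L_t$ describes the shadow queue after the arrivals, and $L'_t$ describes it after the emptying.

A *group* $G$ is a set of transactions whose membership is determined on arrival. Write $\mathrm{OPT}(G)$ and $\mathrm{OPT}^\circ(G)$ for the optima when only $G$ has to be served. The shadow queue gives an online lower bound for all groups at once.

**Proposition 1.** *For every group $G$,*
$$\mathbb E\sum_t\int_0^1d_t\big(L'_t(u)\cap G\big)\,du\ \le\ \mathrm{OPT}^\circ(G).$$

*Proof.* See Appendix A. ∎

**Randomized Strategy.** Draw a pointer $\xi\in[1/e,1)$ with $\ln\xi$ uniform. This is the only random choice. Keep an open batch $O$, initially empty. In each block:

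1. Add the arrivals to $O$. Let $z_t$ solve $\Phi_t(z_t)=1/e$ if $\Phi_t(1)>1/e$, and let $z_t=1$ otherwise.
2. If $\xi\ge z_t$, replace $\xi$ by $\xi/(ez_t)$ and wait.
3. Otherwise *seal* $O$, open an empty batch, and replace $\xi$ by $\xi/z_t$.

A sealed batch $S$ accepts no more transactions. It is released in the first block $s\ge t$ with $V_s(S)=K_s$, so its remaining expected reduced cost is $V_t(S)$.

**Theorem 1. Competitive Posting.** *In the model of Section 2, for every price law and demand process, the deterministic strategy satisfies $J\le4\,\mathrm{OPT}$ and the randomized strategy satisfies $J\le e\,\mathrm{OPT}$.*

*Proof.* See Appendix A. ∎

**Theorem 2. Matching Lower Bounds.** *For every $\delta>0$ there are parameters in (1) and a noiseless AR(1) price with the following properties. Every deterministic strategy has $J\ge(4-\delta)\mathrm{OPT}>0$ on some fixed arrival sequence. Every randomized strategy has $J\ge(e-\delta)\mathrm{OPT}>0$ on some fixed arrival sequence.*

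*Proof.* See Appendix A. ∎

For a time-homogeneous Markov price with next value $P'$, both strategies need only two tables. In current money, these are
$$v(P)=\min\{b_1P,\ a+\gamma\,\mathbb E\,v(P')\},\qquad V(q,P)=\min\{b_0P,\ q\,d(P)+\gamma\,\mathbb E\,V(q,P')\},$$
where $q$ is the batch size and $d(P)=a+\gamma\,\mathbb E\,v(P')-v(P)$. No arrival rate appears, so the tables remain valid when fees or demand change. The deterministic strategy runs on the two numbers $|O|$ and $w$. The shadow distribution gains at most one atom per block.

## 4 Layer 2 Pricing

A *mechanism* combines a strategy with a fee $f_j\ge0$ that is fixed when $j$ arrives. Fees are in discounted units, and $\mathrm{Rev}=\mathbb E\sum_jf_j$.

**Budget Balance.** A mechanism is *solvent* if $\mathrm{Rev}\ge J$ for every demand process. As in [20], revenue must cover both posting and delay refunds.

**Markup.** Large enough fees make solvency easy, so we ask how little users can be charged. The *markup* is the supremum of $\mathrm{Rev}/\mathrm{OPT}$ over instances.

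### 4.1 L2 Fee Mechanism

Each transaction pays its variable value plus a multiple of its marginal stand-alone cost. Let $O$, $w$ and $L$ denote the open batch, the multiplier and the shadow function just before $j$ joins in block $t$. The deterministic fee is
$$f_j=v_{j,t}+w\,\big[V_t(O\cup\{j\})-V_t(O)\big]. \tag{4}$$
The fee for the randomized strategy is
$$f_j=v_{j,t}+e\int_{1/e}^1\big[V_t(L(u)\cup\{j\})-V_t(L(u))\big]\,du. \tag{5}$$
Both are nonnegative, and (5) does not involve $\xi$.

**Theorem 3. Optimal Markup.** *In the model of Section 2, for every price law and demand process:*

1. *The deterministic strategy with fee (4) satisfies $J\le\mathrm{Rev}\le4\,\mathrm{OPT}$.*
2. *The randomized strategy with fee (5) satisfies $J\le\mathrm{Rev}\le e\,\mathrm{OPT}$.*

*No solvent deterministic mechanism has markup below $4$, and no solvent randomized mechanism has markup below $e$.*

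*Proof.* See Appendix A. ∎

### 4.2 Analysis

Theorem 3 bounds the total bill. An application may also ask whether it would be better off on its own rollup. For this question, assign to transaction $j$ the cost share
$$\alpha_j=v_{j,r_j}+e\sum_{t\ge r_j}d_{j,t}\int_0^1\mathbf 1\{j\in L'_t(u)\}\,du.$$
These are accounting shares and not upfront quotes. They accrue over time, possibly after $j$ has been posted.

**Theorem 4. Bounded Cross-Subsidy.** *In the model of Section 2, the randomized strategy satisfies $J\le\mathbb E\sum_j\alpha_j$. Every group $G$ satisfies $\mathbb E\sum_{j\in G}\alpha_j\le e\,\mathrm{OPT}(G)$.*

*Proof.* See Appendix A. ∎

Under any solvent mechanism, a lone transaction pays for its own batch in expectation. The fees (4) and (5) are therefore uneven, and we do not claim that they maximize throughput. An operator may prefer a flat fee or a congestion price. Theorem 1 still applies, because it does not depend on how traffic is generated.

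**Corollary 1.** *Suppose that a fee rule depends only on market information and past arrivals, that users do not react to posting times, and that (2) holds. If expected revenue is at least $e$ times the cost of some posting policy, then the same fee rule covers the expected cost of the randomized strategy, with identical throughput and congestion.*

*Proof.* Changing the posting policy changes neither arrivals nor revenue. Apply Theorem 1. ∎

For fee rules that react to realized postings, such as the one in [20], the deterministic bound $J\le4\,\mathrm{OPT}$ holds for the traffic they generate.

## 5 Blobs and Other Cost Structures

We now replace (1) by other $\mathcal P_t$-adapted costs with $K_t>0$, $R_t\ge0$ and $h_{j,t}\ge0$. We keep exogeneity and (2). The delay process of a transaction is specified on its arrival and has finite expected sum.

**Theorem 5. Other Cost Structures.** *In each case below, there is a deterministic mechanism with $J\le\mathrm{Rev}\le4\Gamma\,\mathrm{OPT}$ and a randomized one with $J\le\mathrm{Rev}\le e\Gamma\,\mathrm{OPT}$.*

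1. *Posting has only a fixed cost $K_t$, and delay costs are arbitrary. Here $\Gamma=1$.*
2. *Delay costs are as in (1), $R_t$ is arbitrary, and $K_t$ is a supermartingale. Here $\Gamma=1$.*
3. *Posting costs are as in (1). Of any two pending transactions, one is known to have at least the delay cost of the other in the current and every later block. Here $\Gamma=2$.*
4. *Delay costs are as in (1), and data travels in blobs of capacity $B$. Posting $S\ne\emptyset$ costs $\gamma^tP_t(b_0+b_1B\lceil|S|/B\rceil)$. Here $\Gamma=2$.*

*Proof.* See Appendix A. ∎

Case 3 covers transaction-specific constant rates. It also covers a common rate that increases with age, as in [2, 15], with fixed and variable posting costs both present.

EIP-4844 gave data its own price. Case 2 handles two prices when the discounted fixed cost has no upward drift. Some restriction is unavoidable.

**Theorem 6. Two Prices.** *Suppose that posting $S\ne\emptyset$ costs $\gamma^t(P_t+|S|P_t^{\rm data})$ and that $h_{j,t}=\gamma^ta$. For every $c$, there are $a$, $\gamma$ and two positive price paths, known in advance, such that every randomized strategy has $J\ge c\,\mathrm{OPT}>0$ on some fixed arrival sequence.*

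*Proof.* See Appendix A. ∎

## 6 Conclusion

With one exogenous gas price of known law, an L2 can post and price within a constant factor of the informed optimum without modeling its users. The optimal worst-case factor is $4$ for deterministic mechanisms and $e$ for randomized ones. It is the same for posting alone and for posting with solvent upfront fees. An unrestricted second price makes the factor unbounded.

Our guarantees hold in expectation and concern the traffic that actually arrives. Open problems include bounds on the reserves that solvency requires, throughput guarantees for price-sensitive users, and the best ratio for realistic joint models of gas and blob prices.

## References

1. Y. Azar and L. Iluz. Beyond monotone delays for multi-level aggregation. arXiv:2607.04317, 2026.
2. Y. Bar-On and Y. Mansour. Optimal publishing strategies on a base layer. arXiv:2312.06448, 2023.
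3. S. Bhore, M. Pawłowski and S. W. Umboh. Online TCP acknowledgment under general delays. arXiv:2604.13428, 2026.
4. M. Bienkowski. Price fluctuations: to buy or to rent. WAOA, 2009.
5. N. Buchbinder, K. Jain and J. Naor. Online primal-dual algorithms for maximizing ad-auctions revenue. ESA, 2007.
6. S. Chaliasos et al. Unaligned incentives: pricing attacks against blockchain rollups. arXiv:2509.17126, 2025.
7. S. Chawla, E. Gergatsouli, Y. Teng, C. Tzamos and R. Zhang. Pandora's box with correlations: learning and approximation. FOCS, 2020.
8. M. Chrobak, C. Kenyon, J. Noga and N. E. Young. Incremental medians via online bidding. *Algorithmica* 50, 2008.
9. D. Crapis, E. W. Felten and A. Mamageishvili. EIP-4844 economics and rollup strategies. arXiv:2310.01155, 2023.
10. D. R. Dooly, S. A. Goldman and S. D. Scott. On-line analysis of the TCP acknowledgment delay problem. *J. ACM* 48, 2001.
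11. F. Jamshidian. The duality of optimal exercise and domineering claims: a Doob–Meyer decomposition approach to the Snell envelope. *Stochastics* 79, 2007.
12. A. R. Karlin, C. Kenyon and D. Randall. Dynamic TCP acknowledgment and other stories about $e/(e-1)$. *Algorithmica* 36, 2003.
13. R. Levi and C. Shi. Approximation algorithms for the stochastic lot-sizing problem with order lead times. *Operations Research* 61, 2013.
14. M. Ma and C. Tzamos. Buying information for stochastic optimization. ICML, 2023.
15. A. Mamageishvili and E. W. Felten. Efficient rollup batch posting strategy on base layer. arXiv:2212.10337, 2022.
16. A. Meyerson. The parking permit problem. FOCS, 2005.
17. U. Pavloff and L. Oshitani. Optimal dynamic fees for L2s: a vault approach. arXiv:2611.20838, 2026.
18. G. Peskir and A. Shiryaev. *Optimal Stopping and Free-Boundary Problems*. Birkhäuser, 2006.
19. S. S. Seiden. A guessing game and randomized online algorithms. STOC, 2000.
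20. S. Wang, D. Crapis and C. C. Moallemi. A framework for combined transaction posting and pricing for Layer 2 blockchains. arXiv:2505.19556, 2025.

## A Proofs

We use standard facts on optimal stopping [18, Chapter 1]. Let running costs $g_s\ge0$ have finite expected sum, and let stopping costs $Z_s\ge0$ satisfy $Z_\infty=0$. The value process obeys
$$W_t=\min\{Z_t,\ g_t+\mathbb E_tW_{t+1}\},\qquad 0\le W_t\le\mathbb E_t\sum_{s\ge t}g_s,$$
and the first $s\ge t$ with $W_s=Z_s$ is optimal. By exogeneity, the values of $\mathcal P_t$-adapted problems are the same in both filtrations. The sequencer can therefore compute $v$ and $V$.

Set $v_{j,\infty}=0$. For every stopping time $\tau\ge t$,
$$\mathbb E_t\Big[\sum_{t\le s<\tau}h_{j,s}+v_{j,\tau}\Big]=v_{j,t}+\mathbb E_t\sum_{t\le s<\tau}d_{j,s}. \tag{6}$$
For bounded $\tau$, this follows by summing the definition of $d_{j,s}$. In general, apply it to $\tau\wedge T$ and use monotone convergence together with $\mathbb E_tv_{j,T}\to0$.

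Taking $\tau=\infty$ gives $V_t(S)\le\mathbb E_t\sum_{j\in S}\sum_{s\ge t}h_{j,s}$. By (2) and dominated convergence,
$$\mathbb E\,V_t(A_1\cup\dots\cup A_t)\ \text{ is finite and tends to }0. \tag{7}$$
Every potential below is at most a constant times $V_t(A_1\cup\dots\cup A_t)$, so (7) justifies the telescoping sums.

### Proof of Property 1

Let $\sigma$ be the first $s\ge t$ with $v_s=R_s$. It is optimal for $v_t$, so posting $S$ at $\sigma$ costs $\mathbb E_tK_\sigma+|S|v_t$. If $b_1=0$, then $\sigma=t$. Otherwise $\mathbb E_tR_\sigma\le v_t\le R_t$, and multiplying by $b_0/b_1$ gives $\mathbb E_tK_\sigma\le K_t$. ∎

### Proof of Property 2

Suppose a policy posts $j$ in block $\tau_j$. Since $R_{\tau_j}\ge v_{j,\tau_j}$, identity (6) shows that its cost is at least
$$U+\mathbb E\Big[\sum_{\text{posting blocks }t}K_t+\sum_j\sum_{r_j\le t<\tau_j}d_{j,t}\Big]\ \ge\ U+\mathrm{OPT}^\circ.$$

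Now suppose a policy releases $j$ in block $\tau_j$. Merging batches that fall in the same block does not increase cost. By Property 1,
$$J\le\mathbb E\Big[\sum_{\text{releases}}K_t+\sum_j\Big(\sum_{r_j\le t<\tau_j}h_{j,t}+v_{j,\tau_j}\Big)\Big].$$
By (6), the right side equals $U+J^\circ$. For a randomized policy, condition on its seed. ∎

### Proof of Property 3

Monotonicity follows from $d_{j,t}\ge0$. Let $\tau$ be optimal for $S$ and $\tau'$ optimal for $M\cup\{j\}$. Stop $S\cup\{j\}$ at $\tau\wedge\tau'$, and stop $M$ at $\tau\vee\tau'$.

The two stopping costs still sum to $K_\tau+K_{\tau'}$. Each member of $M$ has the same total delay across the two problems. The transaction $j$ and the members of $S\setminus M$ wait no longer than before. Hence
$$V_t(S\cup\{j\})+V_t(M)\le V_t(S)+V_t(M\cup\{j\}).\qquad∎$$

### Proof of Proposition 1

The map $\Phi_t$ is piecewise linear and strictly increasing. For any set function $\varphi$ with $\varphi(\emptyset)=0$ and any $x\in[0,1]$, a change of variables gives
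$$\int_{\Phi_t(x)}^1\varphi(L'_t(y))\,dy=\int_x^1\rho_t(L_t(u))\,\varphi(L_t(u))\,du. \tag{8}$$
From now on we omit the variable of integration where it is clear.

Fix a policy for $G$ in the reduced problem. Let $M$ be the set it releases in a given block $r$. For $t\ge r$, put $W_t=\int_0^1V_t(L_t\cap M)$. No member of $M$ arrives after $r$, so $L_{t+1}\cap M=L'_t\cap M$. Therefore
$$\begin{aligned}
\int_0^1d_t(L'_t\cap M)+\mathbb E_tW_{t+1}
&=\int_0^1C_t(L'_t\cap M)\\
&=\int_0^1\rho_t(L_t)\,C_t(L_t\cap M)\\
&\le\int_0^1\rho_t(L_t\cap M)\,C_t(L_t\cap M)=W_t.
\end{aligned}$$
These steps use the definition of $C_t$, then (8), Property 3 and (3). Summing over $t\ge r$ yields
$$\mathbb E_r\sum_{t\ge r}\int_0^1d_t(L'_t\cap M)\le W_r\le K_r\,\mathbf 1\{M\ne\emptyset\}.$$

So the policy's release costs pay, in expectation, for all shadow delay that transactions incur from their release onward. Before its release, $j$ contributes at most $d_{j,t}$ per block, which the policy also pays. Adding the two parts and taking the infimum over policies proves the claim. ∎

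### Proof of Theorems 1 and 3

Let $\mathrm{Rev}^\circ=\mathbb E\sum_j(f_j-v_{j,r_j})$, so that $\mathrm{Rev}=U+\mathrm{Rev}^\circ$. The four lemmas below give $J^\circ\le\mathrm{Rev}^\circ\le c\,\mathrm{OPT}^\circ$, with $c=4$ or $c=e$. Property 2 then gives
$$J\le U+J^\circ\le\mathrm{Rev}\le U+c\,\mathrm{OPT}^\circ\le c\,\mathrm{OPT}.$$
The last sentence of Theorem 3 follows from Theorem 2, since solvency means $\mathrm{Rev}\ge J$.

For a potential $\Psi$, we write $\Psi_t^-$ for its value in block $t$ before the arrivals and $\Psi_t$ for its value after them. Every potential is nonnegative and has $\Psi_1^-=0$.

**Lemma 1.** *The deterministic mechanism has $J^\circ\le\mathrm{Rev}^\circ$.*

*Proof.* Let $\Psi=wV_t(O)$. The reduced fees in block $t$ sum to $\Psi_t-\Psi_t^-$.

If the strategy waits, then $w'=w\rho_t(O)\ge1$, and (3) gives
$$d_t(O)+\mathbb E_t\Psi_{t+1}^-\le w'C_t(O)=\Psi_t.$$
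If it releases, then $\rho_t(O)<1$. Its cost is $K_t=V_t(O)\le\Psi_t$, and $\Psi^-_{t+1}=0$.

In both cases, the cost in block $t$ is at most $\Psi_t-\mathbb E_t\Psi^-_{t+1}$. Take expectations and sum. ∎

**Lemma 2.** *The deterministic mechanism has $\mathrm{Rev}^\circ\le4\,\mathrm{OPT}^\circ$.*

*Proof.* Fix a competing policy in the reduced problem, with queue $M$ and cost $c_t$ in block $t$. We may assume that each of its releases empties its queue, since this cannot raise its cost.

Our strategy is *behind* initially and after any block in which the competitor releases. It is *ahead* after a block in which it releases and the competitor does not. Otherwise its status is unchanged. Thus $M\subseteq O$ when behind, and $O\subseteq M$ when ahead. Define
$$\Lambda=\begin{cases}2V_t(M)&\text{when behind},\\ w\,\big(V_t(M)+V_t(O)\big)&\text{when ahead}.\end{cases}$$

By Property 3 and $w\le2$, each arrival raises $\Lambda$ by at least its reduced fee. We claim that
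$$\Lambda_t\le4c_t+\mathbb E_t\Lambda^-_{t+1}. \tag{9}$$
If the competitor releases, then $\Lambda_t\le4K_t=4c_t$. Otherwise $c_t=d_t(M)$, and there are three cases.

- *We are behind.* Whether or not we release, $\Lambda^-_{t+1}=2V_{t+1}(M)$. Hence $\Lambda_t\le2C_t(M)=2c_t+\mathbb E_t\Lambda_{t+1}^-$.

- *We are ahead and release.* The condition $w\rho_t(O)<1$ gives $wK_t<C_t(O)\le C_t(M)$. So $\Lambda_t\le2wK_t\le2C_t(M)$, and again $\Lambda^-_{t+1}=2V_{t+1}(M)$.

- *We are ahead and wait.* The new multiplier is $w'=w\rho_t(O)\ge w\rho_t(M)$. By (3),
$$\Lambda_t\le w'\big(C_t(M)+C_t(O)\big)=w'\big(d_t(M)+d_t(O)\big)+\mathbb E_t\Lambda^-_{t+1},$$
and $w'(d_t(M)+d_t(O))\le4c_t$.

This proves (9). The expected reduced fees through block $T$ are therefore at most $4\,\mathbb E\sum_tc_t+\mathbb E\Lambda^-_{T+1}$. The last term vanishes as $T\to\infty$ by (7). ∎

**Lemma 3.** *The randomized mechanism has $J^\circ\le\mathrm{Rev}^\circ$.*

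*Proof.* First we find the law of the pointer. Since $\Phi_t(u)\le u$, we have $z_t\in[1/e,1]$. Each update adds $-\ln z_t$ to $\ln\xi$ modulo $1$, within $[-1,0)$. The numbers $z_t$ do not depend on the seed. Conditionally on $\mathcal F_\infty$, the pointer thus always has density $1/u\le e$ on $[1/e,1)$.

Second, we show by induction that the open batch is contained in the shadow set at the pointer. Arrivals join both sets, and sealing empties the open batch. Suppose the strategy waits, with $O\subseteq L_t(\xi)$. Then $z_t\le\xi<1$, so $\Phi_t(z_t)=1/e$. By Property 3, $\rho_t(L_t(u))$ is nondecreasing in $u$. Hence $\Phi_t$ is convex with $\Phi_t(0)=0$, and the new pointer satisfies
$$\xi'=\xi\,\frac{\Phi_t(z_t)}{z_t}\le\Phi_t(\xi).$$
It follows that $L'_t(\xi')\supseteq L'_t(\Phi_t(\xi))=L_t(\xi)\supseteq O$.

Third, we account for costs. Charge a batch its remaining expected cost $V_t(O)$ when it is sealed, and charge the open batch its delay. By the two facts above, the charge in block $t$, averaged over the seed, is at most
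$$\kappa_t=e\int_{1/e}^{z_t}V_t(L_t)+e\int_{1/e}^1d_t(L'_t).$$
Let $\Psi_t=e\int_{1/e}^1V_t(L_t)$ and $\Psi_t^-=e\int_{1/e}^1V_t(L'_{t-1})$. The reduced fees in block $t$ sum to $\Psi_t-\Psi_t^-$. By (8) and (3),
$$e\int_{1/e}^1d_t(L'_t)+\mathbb E_t\Psi^-_{t+1}=e\int_{1/e}^1C_t(L'_t)=e\int_{z_t}^1V_t(L_t).$$
The last equality also holds when $z_t=1$, because $L'_t$ is then empty on $[1/e,1)$. Hence $\kappa_t=\Psi_t-\mathbb E_t\Psi^-_{t+1}$. Take expectations and sum. ∎

**Lemma 4.** *The randomized mechanism has $\mathrm{Rev}^\circ\le e\,\mathrm{OPT}^\circ$.*

*Proof.* Let $Y_t=\int_0^1V_t(L_t)$ and $Y_t^-=\int_0^1V_t(L'_{t-1})$. Marginal values are nonnegative, so the reduced fees in block $t$ are at most $e(Y_t-Y_t^-)$. By (3) and (8),
$$Y_t=\int_0^1C_t(L'_t)=\int_0^1d_t(L'_t)+\mathbb E_tY^-_{t+1}.$$
Summing, and using (7) and then Proposition 1, we obtain
$$\mathrm{Rev}^\circ\le e\,\mathbb E\sum_t\int_0^1d_t(L'_t)\le e\,\mathrm{OPT}^\circ. \tag{10}$$
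This proves the lemma and completes both theorems. ∎

### Proof of Theorem 2

Fix a horizon $N$, chosen below as a function of $\delta$ only. Take $b_0=1$, $b_1=0$, $a=\varepsilon$ and $\gamma=1-\varepsilon^2$. Let
$$P_1=1,\qquad P_{t+1}=1+(1-\varepsilon)P_t.$$
This is the AR(1) process with reversion rate $\varepsilon$, mean $1/\varepsilon$ and no noise. It is increasing, $P_t\le\min\{t,1/\varepsilon\}$, and $P_t\to t$ as $\varepsilon\to0$.

We use sequences with at most one arrival per block and last arrival in a block $x\le N$. One posting at $x$ shows that $\mathrm{OPT}\le x+\varepsilon N^2$. For a strategy, define
$$I=\sum_{\text{posting blocks }t<N}t\ +\ N\cdot\mathbf 1\{\text{the queue is nonempty after the arrivals of block }N\}.$$
A transaction queued in block $N$ and posted at $\tau\in[N,\infty]$ causes a further cost of at least $(\gamma^N-\gamma^\tau)/\varepsilon+K_\tau\ge\gamma^NP_N$. So the true cost is at least $(1-o(1))I$ as $\varepsilon\to0$, uniformly over strategies.

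It now suffices to show the following for each $c<4$, respectively $c<e$. There is an $N$, depending only on $c$, such that every strategy has $\mathbb E I\ge cx$ on some sequence.

*Deterministic strategies.* Choose $m$ with $c'=c(1+1/m)<4$. The first transaction arrives at $x_1=m$. Let $t_i\ge x_i$ be the block in which transaction $i$ is posted if nothing else arrives, capped at $N$. If $t_i<N$, set $x_{i+1}=t_i+1$. The construction ends with $t_n=N$ for some $n$.

On the first $i$ arrivals, $I$ equals $T_i=t_1+\dots+t_i$. Suppose that $T_i\le cx_i$ for all $i\le n$. With $T_0=0$,
$$T_{i+1}\le c(t_i+1)\le c'(T_i-T_{i-1}).$$
The ratios $q_i=T_{i+1}/T_i>1$ then satisfy $q_1\le c'$ and
$$q_i\le c'(1-1/q_{i-1})\le(c'/4)\,q_{i-1}.$$
So $n$ is at most a constant $n_0$ depending only on $c'$, and $N\le T_n\le4^{n_0}m$. Choosing $N$ larger gives a contradiction.

*Randomized strategies.* Fix $n$, let $m$ be large, and take $N\ge e^nm$. The first arrival is at $X_1=m$. Given $X_i=x$, draw an integer $Y$ with $\Pr(Y>t)=x/t$ for integers $t\ge x$. If $Y\le ex$ and $i<n$, set $X_{i+1}=Y$. Otherwise the sequence ends.

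As $m\to\infty$, uniformly in $x\ge m$,
$$\mathbb E[Y;\,Y\le ex]=x\sum_{t=x+1}^{\lfloor ex\rfloor}\frac1{t-1}=(1+o(1))\,x,\qquad \Pr(Y>ex)=\frac1e+o(1).$$
Hence $\mathbb E[X_i;\text{ arrival }i\text{ occurs}]=(1+o(1))m$ for each $i\le n$. The last arrival time has mean $(1+o(1))\,m\,(1+(n-1)/e)$.

Fix the seed and the history through $X_i=x$. Let $\tau\in[x,N]$ be the next posting block if nothing else arrives, capped at $N$. With probability at least $x/\tau$, no further transaction arrives by block $\tau$, and then $I$ contains the term $\tau$. This contributes at least $x$ in expectation. Different arrivals account for different terms, so $\mathbb EI\ge(1+o(1))nm$.

The ratio of the two means tends to $n/(1+(n-1)/e)$, which approaches $e$ as $n$ grows. After averaging over the seed, some sequence in the finite support has $\mathbb EI\ge cx$. ∎

### Proof of Theorem 4

Property 2, Lemma 3 and the first inequality of (10) give $J\le\mathbb E\sum_j\alpha_j$. For a group $G$, let $U(G)=\mathbb E\sum_{j\in G}v_{j,r_j}$. By Proposition 1, and by Property 2 applied to $G$,
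$$\mathbb E\sum_{j\in G}\alpha_j\le U(G)+e\,\mathrm{OPT}^\circ(G)\le e\,\mathrm{OPT}(G).\qquad∎$$

### Proof of Theorem 5

In all four cases, merging simultaneous postings does not increase cost. Suppose we have adapted $K_t>0$ and $R_t\ge0$ such that:

- (i) posting $S\ne\emptyset$ in block $t$ costs at least $K_t+|S|R_t$;
- (ii) from any block $t$, a pending set $S$ can be handled by a plan that uses only market information and has conditional expected cost at most $\Gamma\big(K_t+\sum_{j\in S}v_{j,t}\big)$.

Let releasing $S$ mean starting this plan. The proof of Property 2 then gives $\mathrm{OPT}\ge U+\mathrm{OPT}^\circ$ and $J\le\Gamma(U+J^\circ)$. Property 3, Proposition 1 and Lemmas 1–4 did not use (1). Multiplying the fees (4) and (5) by $\Gamma$ therefore proves the theorem. Condition (i) is an equality in cases 1–3, and we check the remaining conditions.

*Case 1.* Here $R_t=0$. Post $S$ immediately.

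*Case 2.* Use the stopping time $\sigma$ from Property 1. Optional stopping for nonnegative supermartingales gives $\mathbb E_tK_\sigma\le K_t$.

*Case 3.* By case 1 we may assume $b_1>0$. Put $\beta=b_0/b_1$ and $k=\lfloor\beta\rfloor+1$. Sort $S$ by decreasing urgency, so that $v_{j,t}$ is nonincreasing along the list. Cut the list into consecutive parts of size $k$, the last possibly smaller. Let $j_g$ be the first member of part $g$, and post that part at the stopping time optimal for $v_{j_g,t}$.

Each member of part $g$ then costs at most $v_{j_g,t}$. The fixed cost is at most $\beta v_{j_g,t}$, since $K=\beta R$. The first part thus costs at most
$$(2\beta+1)v_{j_1,t}\le2K_t+v_{j_1,t}.$$
For $g\ge2$, part $g$ costs at most $2k\,v_{j_g,t}$. This is at most twice the sum of $v_{j,t}$ over the $k$ transactions after $j_{g-1}$, up to and including $j_g$. These ranges are disjoint and exclude $j_1$, so (ii) holds with $\Gamma=2$.

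*Case 4.* Take $K_t=\gamma^tP_t(b_0+b_1B)/2$ and $R_t=\gamma^tP_tb_1/2$. For $x>0$ we have $(1+x)/2\le\lceil x\rceil\le1+x$. The posting cost therefore lies between $K_t+|S|R_t$ and twice this amount. This gives (i), and Property 1 gives (ii) with $\Gamma=2$. ∎

### Proof of Theorem 6

*The instance.* Take a complete binary tree of height $k$, with leaves $1,\dots,n$ from left to right. Its nodes in post-order are the blocks $1,\dots,N$. Fix a large integer $H\ge(3/2)^k$. At a node $x$ of height $\ell$ with leftmost leaf $i(x)$, set
$$P_x=(3/2)^\ell,\qquad P_x^{\rm data}=H^{2(i(x)-n)-1}.$$
After block $N$, both prices equal $H$. Let $a=\varepsilon\le1/H$ and $\gamma=1-\varepsilon^2$.

Demand is random. The root is *active*. The left child of an active node is active, and its right child is active independently with probability $1/2$. All other nodes are inactive. An active leaf $i$ receives $H^{2(n-i)}$ transactions in its block.

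We count a leaf among its own ancestors. Posting all of leaf $i$'s transactions at $x$ has undiscounted data cost $H^{2(i(x)-i)-1}$. This is at most $1/H$ when $x$ is an ancestor of $i$. It is at least $H$ at every other later node, since there $i(x)>i$. A transaction left after block $N$ causes a cost of at least $\gamma^{N+1}H$. So if the strategy posts at no ancestor of some active leaf, it pays at least $\gamma^{N+1}H$ beyond its fixed costs in the tree.

*The cost of a strategy.* Fix the seed. For a node $x$ of height $\ell$, let $\varphi_x$ be the undiscounted fixed cost paid in its subtree. Let $\chi_x$ indicate that some active leaf of this subtree has no posting on its path to $x$, endpoints included. Put $Z_x=\varphi_x+(3/2)^\ell\chi_x$. The total cost is at least $\gamma^{N+1}Z_{\rm root}$.

We claim that $Z_x$ has conditional mean at least $(3/2)^\ell$, given that $x$ is active and given any history before its subtree. For an active leaf, $Z_x=1$.

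Now let $x$ have left child $y$ and right child $z$, and put $\lambda=(3/2)^{\ell-1}$. If $\chi_y=1$ or $\chi_z=1$, then either the strategy posts at $x$ or $\chi_x=1$. Hence
$$Z_x\ge\varphi_y+\varphi_z+\tfrac32\lambda\max\{\chi_y,\chi_z\}\ge Z_y+\tfrac12\lambda\chi_y+(1-\chi_y)Z_z.$$
The value $\chi_y$ is determined before the subtree of $z$ begins, and $z$ is active with probability $1/2$ independently of that history. By induction, the right side has mean at least $\lambda+\lambda/2$. This proves the claim. The strategy's expected cost is therefore at least $\gamma^{N+1}(3/2)^k$.

*The optimum.* Below an active node of height $\ell$, let $(3/2)^\ell X_\ell$ be the least fixed cost of a set of nodes in its subtree that contains an ancestor of every active leaf there. Put $m_\ell=\mathbb EX_\ell$. An informed operator posts each leaf's transactions at such an ancestor, so
$$\mathbb E\,\mathrm{OPT}\le(3/2)^km_k+n/H+o(1)\qquad(\varepsilon\to0).$$

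It remains to show that $m_k\to0$. Fix $D\ge1$. At an active node of height $\ell+D$, we can use the node itself, or use optimal sets for its active descendants of height $\ell$. Thus $X_{\ell+D}\le\min\{1,Y\}$, where $Y$ is $(2/3)^D$ times a sum of independent copies of $X_\ell$, one for each such descendant. Their expected number is $(3/2)^D$, so $\mathbb EY=m_\ell$. In particular, $m_\ell$ decreases to a limit $m_\infty$.

Let $E$ be the event that all $2^D$ descendants are active. Its probability $\pi_D>0$ does not depend on $\ell$, and $\mathbb E[Y\mid E]=(4/3)^Dm_\ell$. Since $\min\{1,Y\}\le Y-(Y-1)\mathbf 1_E$,
$$m_{\ell+D}\le m_\ell-\pi_D\big((4/3)^Dm_\ell-1\big).$$
Letting $\ell\to\infty$ gives $(4/3)^Dm_\infty\le1$ for every $D$, so $m_\infty=0$.

Choose $k$ large, then $H$ large, then $\varepsilon$ small. The expected cost of every strategy is then at least $c\,\mathbb E\,\mathrm{OPT}$. Some arrival sequence in the finite support therefore has $J\ge c\,\mathrm{OPT}$. ∎
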